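\documentclass[journal,twoside,9pt]{IEEEtran}

\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[sort]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{A One-Identity Proof of the Kim--Lee Conditions for Parameterized Linear Matrix Inequality in the Form of Double Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The purpose of this letter is to simplify the proof of a theorem of Kim and Lee, which gives a finite family of linear matrix inequalities (LMIs) sufficient for a double convex sum of symmetric matrices to be negative definite. The original proof passes to scalar quadratic forms, separates the cross terms by sign, and bounds them by Young's inequality. We show that no bound is needed. By the product rule, the double sum is exactly a nonnegative, nonzero combination of the left-hand sides of the LMIs. The theorem follows at once, at full strength and with no lemma. The same identity shows that, if the $r$ membership functions keep a fixed order, then $r(r+1)/2$ of the $r2^{r-1}$ LMIs suffice. Two examples illustrate the results.
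\end{abstract}

\section{Introduction}

Parameterized linear matrix inequalities (PLMIs) are the usual outcome of a Lyapunov analysis of a T-S fuzzy system~\cite{Tanaka,Tuan}. When the plant and the controller share their membership functions, the PLMI typically asks that a double convex sum of matrices be negative definite for all admissible weights. Since this is an infinite family of constraints, one replaces it by finitely many sufficient linear matrix inequalities (LMIs).

Several such replacements are available. Some introduce slack variables~\cite{KimLee2000}, and others raise the degree of the sum and appeal to P\'olya's theorem~\cite{Sala}. The widely used condition of Tuan \emph{et al.}~\cite{Tuan} does neither. Kim and Lee~\cite[Theorem~1]{KimLee} found a less conservative condition that is also free of slack variables.

This letter concerns the proof of that theorem. The argument in~\cite{KimLee} tests the sum against a vector, discards the negative cross terms, and bounds the others by Young's inequality. The same scheme is pursued for nested sums in~\cite{KimLeeNested}. For scalar coefficients, the theorem is also the diagonal dominance test for strict copositivity, which is the order-two case of~\cite[Theorem~10]{Qi}. The proof given there again discards entries according to their signs, and then estimates an eigenvalue. All these arguments have to work with scalars, because a matrix cross term may be indefinite.

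Our objective is a proof in which signs are never examined. We write each product of two weights as the integral of a linear function, and observe that the double sum then becomes an integral of the LMIs themselves. Two familiar ideas lie behind this step. One is integration over level sets, as in the layer-cake representation~\cite[Theorem~1.13]{LiebLoss}. The other is to lower all variables by a common amount until one of them vanishes, a device known in elementary inequalities as the entirely mixing variables method~\cite{Hung}. The theorem is due to Kim and Lee. What we contribute is the resulting matrix identity, which we have not found in the literature, and the proof that it gives. No cited result is used in that proof.

\textit{Notations:} For a real symmetric matrix $P$, we write $P\prec0$ when $P$ is negative definite. For a positive integer $k$, we set $\mathbb{I}_k=\{1,\ldots,k\}$. Matrices are integrated entrywise, and $h_i$ stands for $h_i(z)$ once $z$ is fixed.

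\section{Problem Formulation}

Let $r>1$, and let $\Phi_{ij}\in\mathbb{R}^{n\times n}$, $i,j\in\mathbb{I}_r$, be symmetric matrices. The PLMI under study is
\begin{align}
\Phi(z)=\sum_{i=1}^{r}\sum_{j=1}^{r}h_i(z)h_j(z)\Phi_{ij}\prec0,
\quad\forall z\in\mathscr{D}_z,
\label{eq:PLMI}
\end{align}
where the membership functions $h_i:\mathscr{D}_z\to[0,1]$ sum to one at each point of $\mathscr{D}_z\subset\mathbb{R}^p$. No relation between $\Phi_{ij}$ and $\Phi_{ji}$ is assumed. The LMIs of~\cite{KimLee} are
\begin{align}
\Phi_{ii}
+\frac12\sum_{j<i}\delta_j(\Phi_{ij}+\Phi_{ji})
+\frac12\sum_{j>i}\delta_{j-1}(\Phi_{ij}+\Phi_{ji})\prec0,
\label{eq:KL}
\end{align}
with $i\in\mathbb{I}_r$ and $(\delta_1,\ldots,\delta_{r-1})\in\{0,1\}^{r-1}$. The binary variables select an arbitrary set of indices $j\neq i$. Let $S$ consist of these indices together with $i$. After multiplication by two, the family~\eqref{eq:KL} reads
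\begin{align}
R_i(S):=\sum_{j\in S}(\Phi_{ij}+\Phi_{ji})\prec0
\quad\text{whenever } i\in S\subseteq\mathbb{I}_r.
\label{eq:rows}
\end{align}
The problem is to pass from~\eqref{eq:rows} to~\eqref{eq:PLMI} as directly as possible.

\section{Main Results}

\begin{theorem}[Theorem~1 of \cite{KimLee}]\label{th:main}
If the LMIs~\eqref{eq:KL} are satisfied for every $i\in\mathbb{I}_r$ and every $(\delta_1,\ldots,\delta_{r-1})\in\{0,1\}^{r-1}$, then so is the PLMI~\eqref{eq:PLMI}.
\end{theorem}

\begin{IEEEproof}
Fix $z$, and let $S_t=\{j\in\mathbb{I}_r : h_j>t\}$. The product rule, applied to $(h_i-t)(h_j-t)$, gives
\begin{align}
h_ih_j=\int_0^{\min\{h_i,h_j\}}\big[(h_i-t)+(h_j-t)\big]\,dt.
\label{eq:product}
\end{align}
Multiplying by $\Phi_{ij}$, summing, and collecting the terms that carry the factor $h_i-t$, we obtain
\begin{align}
\Phi(z)
&=\int_0^1\sum_{i,j\in S_t}\big[(h_i-t)+(h_j-t)\big]\Phi_{ij}\,dt
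\nonumber\\
&=\sum_{i=1}^{r}\int_0^{h_i}(h_i-t)\,R_i(S_t)\,dt.
\label{eq:identity}
\end{align}
For $t<h_i$ we have $i\in S_t$, so $(h_i-t)R_i(S_t)\prec0$ by~\eqref{eq:rows}. Since some $h_i$ is positive, $\Phi(z)\prec0$.
\end{IEEEproof}

In words, lower all weights at unit speed, stopping each one at zero. The LMIs force the double sum to increase along the way. It ends at zero, so it was negative definite at the start.

The identity~\eqref{eq:identity} holds whether or not the LMIs do, and it shows which of them are used at a given $z$. This is helpful when the order of the membership functions is known, a kind of information exploited earlier in~\cite{Bernal}.

\begin{corollary}\label{cor:order}
Suppose that $h_1(z)\ge\cdots\ge h_r(z)$ for all $z\in\mathscr{D}_z$. Then the PLMI~\eqref{eq:PLMI} follows from the $r(r+1)/2$ LMIs
\begin{align}
R_i(\mathbb{I}_k)\prec0,\quad 1\le i\le k\le r.
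\label{eq:ordered}
\end{align}
\end{corollary}

\begin{IEEEproof}
For $t<h_i$, the set $S_t$ equals $\mathbb{I}_k$ for some $k\ge i$. Hence the proof of Theorem~\ref{th:main} uses only the LMIs~\eqref{eq:ordered}.
\end{IEEEproof}

\begin{remark}
For comparison, we recall the proof of~\cite{KimLee} in condensed form. It consists of the following steps.
\begin{enumerate}
\item Fix $x\neq0$ and pass to the scalars $a_{ij}=\frac12x^T(\Phi_{ij}+\Phi_{ji})x$.
\item Separate the diagonal terms, and split the others by sign.
\item Drop the negative ones, and apply Young's inequality to the rest.
\item Interchange $i$ and $j$ to arrive at
\begin{align}
x^T\Phi(z)x\le\sum_{i=1}^{r}h_i^2\Big(a_{ii}+\sum_{j\neq i}\max\{a_{ij},0\}\Big).
\label{eq:old}
\end{align}
\item Remove the maxima by choosing, for each $i$, an LMI that depends on $x$.
\end{enumerate}
The proof above keeps only the interchange of indices, which is the second equality in~\eqref{eq:identity}. The other four steps are replaced by the single equality~\eqref{eq:product}. In particular, diagonal and cross terms are treated alike, and no term is estimated or discarded.
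\end{remark}

\begin{remark}
The integrals in~\eqref{eq:identity} abbreviate a finite sum. At a fixed $z$, relabel the indices so that $h_1\ge\cdots\ge h_r$, and put $h_{r+1}=0$. Then $S_t=\mathbb{I}_k$ for $h_{k+1}\le t<h_k$, and therefore
\begin{align}
\Phi(z)=\sum_{k=1}^{r}\sum_{i=1}^{k}
\frac{(h_i-h_{k+1})^2-(h_i-h_k)^2}{2}\,R_i(\mathbb{I}_k).
\label{eq:finite}
\end{align}
The coefficients are nonnegative, and their sum telescopes to $\frac12\sum_i h_i^2>0$. They depend on the weights only, and not on the matrices $\Phi_{ij}$.
\end{remark}

\section{Examples}

Both examples have $n=1$ and can be checked by hand.

\begin{example}
We evaluate~\eqref{eq:finite} on the data used in the proof of~\cite[Corollary~1]{KimLee}. There $r=3$, $\Phi_{11}=\Phi_{33}=-2$, $\Phi_{22}=\Phi_{23}=-1$, $\Phi_{13}=2$, and the other coefficients are zero. At $(h_1,h_2,h_3)=(\frac12,\frac13,\frac16)$, the identity gives
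\begin{align*}
72\,\Phi(z)
&=R_1(\mathbb{I}_1)+3R_1(\mathbb{I}_2)+R_2(\mathbb{I}_2)\\
&\quad+5R_1(\mathbb{I}_3)+3R_2(\mathbb{I}_3)+R_3(\mathbb{I}_3)\\
&=-4-12-2-10-9-3=-40.
\end{align*}
Direct substitution in~\eqref{eq:PLMI} gives the same value, $\Phi(z)=-\frac59$.
\end{example}

\begin{example}
Let $r=2$, $\Phi_{11}=-1$, $\Phi_{22}=2$, and $\Phi_{12}=\Phi_{21}=-3$. Then
\[
R_1(\mathbb{I}_1)=-2,\quad R_1(\mathbb{I}_2)=-8,\quad R_2(\mathbb{I}_2)=-2,
\]
so Corollary~\ref{cor:order} yields $\Phi(z)<0$ whenever $h_1\ge h_2$. At $h_1=h_2=\frac12$ and $x=1$, however, the right-hand side of~\eqref{eq:old} is $\frac14$, while $\Phi(z)=-\frac54$. Thus the bound~\eqref{eq:old} does not give Corollary~\ref{cor:order}: it loses information that the identity~\eqref{eq:identity} retains.
\end{example}

\section{Conclusions}

The Kim--Lee condition has been proved from one identity, which writes the double convex sum as a nonnegative combination of the left-hand sides of the LMIs. The argument works with the matrices directly and needs neither a case distinction nor an auxiliary inequality. For membership functions with a fixed order, it also reduces the number of LMIs from $r2^{r-1}$ to $r(r+1)/2$. Since the product rule applies to any number of factors, sums of higher degree are a natural subject for further work.

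\end{document}
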